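# Random Masking Ratios Change the Scaling Law of Mask-Based Pretraining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drawing the masking ratio at random has been observed to improve mask-based pretraining, but it has been unclear whether this achieves anything that tuning one ratio cannot. We prove that it changes the exponent of the scaling law. We first derive the exact high-dimensional risk of infinitely wide networks trained by masked reconstruction, for general covariance, any depth, and any law of the ratio. Let $\gamma$ be the dimension divided by the sample size. For multi-scale targets, the best risk on unmasked inputs attainable with $k$ ratios has order exactly $\gamma^{2k/(2k+1)}$ as $\gamma\to0$. The best fixed ratio therefore gives $\gamma^{2/3}$, whereas a suitable interval of ratios gives $O(\gamma^{1-\varepsilon})$ for any $\varepsilon>0$. Linear models remain at $\gamma^{2/3}$ under every ratio law. The gain arises because a nonlinear network learns its predictor as a function of the ratio and extrapolates that function to ratio zero. For deep ReLU networks, this extrapolation succeeds from every interval, even if no training input is lightly masked.

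## 1 Introduction

Mask-based pretraining hides a fraction $p$ of each sample and trains a network to restore it [2, 3]. The network is then applied to unmasked data. A small $p$ supplies few prediction targets, while a large $p$ moves the training inputs away from the test inputs [4].

Dong, Wang and Kluger [1] modeled this task by high-dimensional linear regression and computed the risk for isotropic and rank-one spiked covariances. They also proposed **R²MAE**, which draws $p\sim\mathcal U(p_{\min},p_{\max})$. It outperformed fixed ratios on images, text, DNA and single-cell data, and they left its analysis open. Two questions remain:

- (**Size of the gain**) Is a random ratio worth only a constant factor over the best fixed ratio, or does it change how the error decays with data?
- (**Source of the gain**) How do additional masking ratios help on inputs that are not masked at all?

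We answer both for wide networks, keeping the masking protocol of [1]. With $d$ features, $n$ samples and $\gamma=\lim d/n$, the optimally tuned risks as $\gamma\to0$ are:

| Model | Masking ratios | Risk on unmasked inputs |
|---|---|---|
| Linear | any law | order $\gamma^{2/3}$ |
| Wide network | one ratio | order $\gamma^{2/3}$ |
| Wide network | $k$ ratios | order $\gamma^{2k/(2k+1)}$ |
| Wide network | an interval (R²MAE) | $O(\gamma^{1-\varepsilon})$ for every $\varepsilon>0$ |

Our contributions are as follows.

1. We derive the limiting risk for general covariance, general ratio laws and nonlinear networks (Theorem 1).
2. We prove matching bounds for every number of ratios, and show that no ratio law improves the exponent of the linear model (Theorem 2).
3. We show that R²MAE nearly attains the rate of supervised learning from unmasked data (Theorem 3). It can also beat a fixed-ratio model on that model's own task (Corollary 1).
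4. We prove that R²MAE with a deep ReLU network is consistent for every fixed masking range (Theorem 4).

## 2 Related works

**High-dimensional theory of mask pretraining.** Following [1], Wortsman et al. [5] analyzed linear prediction with one masked coordinate and general covariance. Medina Moreira et al. [6] studied single-unit autoencoders and the benefit of several masks per sample, drawn at a common ratio. Ratio distributions have been studied for parity learning [7] and for identifying a joint distribution [8]. To our knowledge, no earlier work separates the scaling exponent of a random ratio from that of the best fixed ratio.

**Extrapolation in the corruption level.** Adding corruption and extrapolating back to none is the idea of SIMEX [9]. Closest to our mechanism, Genans and Scornet [10] combine gradients at several missingness rates with Richardson weights, cancelling one order of bias per additional rate. Bach [11] applies Richardson extrapolation to ridge regression, and Loh and Wainwright [12] correct masked linear regression in closed form. All of these corrections are designed by hand. We show that ordinary reconstruction training performs such a correction by itself, and we determine its limits. Blind denoisers are also known to infer the corruption level from a high-dimensional input [13]. Theorem 4 uses the Chebyshev approach to analytic extrapolation [14].

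**Wide networks in the proportional regime.** Infinitely wide networks perform kernel regression [15]. When $n\asymp d$ and all input norms concentrate at one value, such kernels reduce to a linear model with an implicit ridge [16, 17, 18]. A random ratio spreads out the norms, and the limit becomes a varying-coefficient model in the sense of [19]. We analyze it by the leave-one-out resolvent method familiar from [20, 21].

## 3 A theoretical framework for mask-based pretraining using wide networks

### 3.1 Reduced model

As in [1], we reconstruct one feature $y$ from the remaining features $x\in\mathbb R^d$. Let $\Sigma=\mathbb E[xx^\top]$ have eigenpairs $(\lambda_i,v_i)$, and put $\beta=\Sigma^{-1}\mathbb E[xy]$.

**Assumption 1.** The following hold with constants independent of $d$.

1. The vector $(x,y)$ is sub-Gaussian and has the same law as $-(x,y)$. For all matrices $A$ and all $r\ge1$, $\|x^\top Ax-\operatorname{Tr}A\Sigma\|_{L^r}\le C_r\sqrt d\,\|A\|$.
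2. $\Sigma$ has unit diagonal and spectrum in $[\lambda_-,\lambda_+]$, where $0<\lambda_-<1<\lambda_+$.
3. As $d\to\infty$, we have $d/n\to\gamma\in(0,\infty)$, $\mathbb E(y-x^\top\beta)^2\to\sigma^2>0$, and
$$H_d=\frac1d\sum_i\delta_{\lambda_i}\Rightarrow H,\qquad G_d=\sum_i\langle\beta,v_i\rangle^2\delta_{\lambda_i}\Rightarrow G\ne0 .$$

This includes the Gaussian teacher model with any well-conditioned correlation matrix. We call the points of $\operatorname{supp}G$ the *scales* of the target.

Fix $\bar p<1$ and a law $\mu\neq\delta_0$ on $[0,\bar p]$. Throughout, $q=1-p$. Each of $n$ independent samples draws $p\sim\mu$, and each of its features, including $y$, is masked independently with probability $p$. Masked entries of $x$ are set to zero, giving $\tilde x$. The training set consists of the $\tilde n$ pairs $(\tilde x_a,y_a)$ in which $y$ was masked.

For a kernel $\Theta$ with Gram matrix $\mathbf\Theta$ and a ridge $\eta\ge0$, the trained predictor is
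$$\hat f(u)=\sum_a\alpha_a\Theta(u,\tilde x_a),\qquad \alpha=(\mathbf\Theta+\eta I)^{-1}\mathbf y .\tag{1}$$
The *linear model* has $\Theta(u,v)=u^\top v/d$.

A *wide network* has $L\ge1$ hidden layers, activation $\psi$, and bias variances $b_0>0$ and $b_1,\dots,b_L\ge0$. Its neural tangent kernel $\Theta=\Theta^{(L)}$ is defined by $\Theta^{(0)}=\Omega^{(0)}=u^\top v/d+b_0$ and
$$\Omega^{(\ell)}=\mathbb E[\psi(Y)\psi(Y')]+b_\ell,\qquad \dot\Omega^{(\ell)}=\mathbb E[\psi'(Y)\psi'(Y')],\qquad \Theta^{(\ell)}=\Theta^{(\ell-1)}\dot\Omega^{(\ell)}+\Omega^{(\ell)} .$$
Here $(Y,Y')$ is centered Gaussian, with covariance the Gram matrix of $\Omega^{(\ell-1)}$ on $(u,v)$. We assume that $\psi$ is Lipschitz and that $\psi'$ is not almost everywhere a finite sum of sinusoids and constants. ReLU, GELU, SiLU and tanh all qualify. For $\eta=0$, (1) is the outcome of gradient descent at infinite width, averaged over the initialization [15].

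**Test risk and validation loss.** Given the training set, the *test risk* is $\operatorname{Var}(\hat f(x_0)-x_0^\top\beta)$ for a fresh unmasked sample. The *validation loss at ratio $p$* is $\operatorname{Var}(y_0-\hat f(\tilde x_0))$ for a fresh sample masked at ratio $p$. Taking variances discards a constant offset, which a linear probe would absorb. For the linear model, this is the test error $\|\hat\beta-\beta\|_\Sigma^2$ of [1].

### 3.2 General covariance and general ratio laws

**Definition 1.** Let $\Theta$ be a positive semidefinite (PSD) kernel with $\Theta(u,u)\le C(1+\|u\|^2/d)$. The pair $(\Theta,\eta)$ is *admissible* if, for nonzero $u,v$,
$$\Theta(u,v)=\Phi(p,p',g)=\sum_{j\ge0}K_j(p,p')g^j,\qquad p=1-\tfrac{\|u\|^2}d,\quad p'=1-\tfrac{\|v\|^2}d,\quad g=\tfrac{u^\top v}d,$$
where:

- each $K_j$ is a PSD kernel on $(-\infty,1)$ that does not depend on $d$;
- $\Phi$ is smooth on $\{g^2<qq'\}$, and $\Phi(p,p,q)$ is continuous;
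- $\eta+\sum_{j\ge3}K_j(p,p)q^j>0$ on $[0,\bar p]$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K_1$, and put $\phi(p)=K_1(p,\cdot)$. The elements of $\mathcal H$ are functions of the masking ratio. The linear model is admissible for $\eta>0$, and its $\mathcal H$ contains only constants.

**Proposition 1.** *Every wide network is admissible for every $\eta\ge0$. For every $k$, its space $\mathcal H$ contains a function with any prescribed values of $h(0),h'(0),\dots,h^{(k-1)}(0)$.*

Define
$$d\nu=\frac p\gamma\,d\mu,\qquad s_\lambda(p)=q(q\lambda+p),\qquad f_\lambda(p)=\frac{\lambda}{q\lambda+p},\qquad \rho(p)=\eta+\sum_{j\ge2}K_j(p,p)q^j .$$
For a continuous function $\tau\ge0$ on $[0,\bar p]$, set
$$\omega=\frac1{\rho+\tau},\qquad A_\lambda=\int\omega s_\lambda\,\phi\phi^\top d\nu,\qquad \Gamma_\lambda(p,p')=\phi(p)^\top(I+A_\lambda)^{-1}\phi(p').$$
We determine $\tau$ by
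$$\tau(p)=\int s_\lambda(p)\Gamma_\lambda(p,p)\,dH(\lambda).\tag{2}$$
The central object is a one-dimensional regression in the masking ratio:
$$m_\lambda=\arg\min_{h\in\mathcal H}\Big\{\|h\|^2+\int(h-f_\lambda)^2\omega s_\lambda\,d\nu\Big\}=\lambda\int\Gamma_\lambda(\cdot,p)\,\omega(p)q\,d\nu(p).\tag{3}$$
Finally, let $e$ solve $e=e_*+B+Te$, where
$$e_*(p)=\sigma^2+\int\frac{\lambda p}{q\lambda+p}\,dG(\lambda),\qquad B(p)=\int s_\lambda(p)\big(m_\lambda(p)-f_\lambda(p)\big)^2dG(\lambda),$$
$$(Te)(p)=\iint s_\lambda(p)s_\lambda(p')\Gamma_\lambda(p,p')^2\omega(p')^2e(p')\,d\nu(p')\,dH(\lambda).\tag{4}$$

**Theorem 1 (Limiting risk).** *Suppose that Assumption 1 holds and $(\Theta,\eta)$ is admissible. Then $\tau$ and $e$ exist and are unique among continuous nonnegative functions. In probability, the validation loss at each $p\in[0,\bar p]$ converges to $e(p)$, and the test risk converges to*
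$$\mathcal R=\underbrace{\int\lambda\,(1-m_\lambda(0))^2\,dG(\lambda)}_{\text{bias}}+\underbrace{(Te)(0)}_{\text{variance}} .$$

Here $e_*(p)$ is the loss of the best linear predictor at ratio $p$. We write $\mathcal E=e-e_*$ for the excess loss, so that $\mathcal R=\mathcal E(0)$. For the linear model with $\Sigma=I$, a fixed ratio and $\eta\downarrow0$, the formula reduces to Theorem 1 of [1].

**Interpretation.** Masking multiplies the optimal coefficient at scale $\lambda$ by $f_\lambda(p)$, and $f_\lambda(0)=1$. The network reads $p$ from the norm of its input. By (3), it fits the curve $f_\lambda$ on the training ratios, and on unmasked inputs it evaluates the fitted curve at $p=0$.

## 4 R²MAE changes the scaling law

We now fix $H$, $G$, $\sigma^2$ and $\bar p$, and let $\gamma\to0$. Constants may depend on these data, on $\lambda_\pm$, and on the objects fixed in each statement. They never depend on $\gamma$.

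### 4.1 The exponent counts the masking ratios

**Theorem 2 (Finitely many ratios).** *Fix $k\ge1$, and suppose that the target has at least $k+1$ scales. The following hold for all small $\gamma$.*

*(a) For each wide network,*
$$c\,\gamma^{\frac{2k}{2k+1}}\le\inf\{\mathcal R:\ |\operatorname{supp}\mu|\le k,\ \eta\ge0\}\le C\,\gamma^{\frac{2k}{2k+1}} .$$
*The upper bound holds with $\eta=0$.*

*(b) For the linear model, the infimum of $\mathcal R$ over all laws $\mu$ and all $\eta>0$ lies between $c\gamma^{2/3}$ and $C\gamma^{2/3}$.*

*(c) Let $(\Theta,\eta)$ be any admissible pair. If $|\operatorname{supp}\mu|\le k$ and $p_1$ is the smallest positive ratio, then $\mathcal R\ge cp_1^{2k}$. If $\mu=\delta_p$, then*
$$\mathcal R\ge c\min\{1,\ p^2+\gamma/p\}.$$
*In (c), the constant does not depend on $\Theta$, $\eta$ or $\mu$.*

By (c), tuning the depth, activation and ridge together with a fixed ratio cannot beat $\gamma^{2/3}$. The best fixed ratio has order $\gamma^{1/3}$. By (b), a better exponent requires nonlinearity as well as randomization. Part (b) does not exclude constant-factor gains, such as those in the linear simulations of [1].

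The upper bound balances two errors. Extrapolating from $k$ ratios of size $w$ leaves a squared bias of order $w^{2k}$. Only about $nw$ samples supply a target, which costs a variance of order $\gamma/w$.

The lower bound must cover all ratios and weights, including very unequal ones. We show that $m_\lambda(0)$ is a rational function of $\lambda$ of degree at most $k$. A small variance forces it to be small at a point far below the spectrum of $\Sigma$. It then cannot be close to $1$ at $k+1$ scales.

### 4.2 An interval of ratios nearly attains the supervised rate

**Theorem 3 (R²MAE).** *Fix a wide network, $\varepsilon\in(0,1)$ and $a\in[0,1)$. Let $\eta=0$ and $\mu=\mathcal U(a\gamma^\varepsilon,\gamma^\varepsilon)$. For all small $\gamma$,*
$$\mathcal R\le\sup_{0\le p\le\gamma^\varepsilon}\mathcal E(p)\le C\gamma^{1-\varepsilon}.$$

The range depends on neither the covariance, the target nor the network. For comparison, least squares on all $n$ unmasked samples is minimax in the Gaussian teacher model [22] and has limiting risk $\sigma^2\gamma/(1-\gamma)$. For $\varepsilon<1/3$ and a target with at least two scales, the advantage over the best fixed ratio is unbounded.

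**Corollary 1.** *Any admissible model trained at a fixed ratio $p$ has $\mathcal E(p)\ge c\min\{1,\gamma/p\}$. Hence, if $\gamma\le p=o(\gamma^\varepsilon)$, the model of Theorem 3 has asymptotically smaller excess loss at ratio $p$ than every model trained only at $p$.*

This agrees with the observation in [1] that R²MAE reconstructs better at 10% masking than a model trained at 10%.

### 4.3 Every masking range is consistent

The ranges used in practice do not shrink. The vision experiments of [1] use $[0.6,0.9]$. By Theorem 2(c), a fixed finite set of ratios leaves an error floor whenever the target has more scales than there are ratios. An interval leaves none.

Take $\psi(t)=\sqrt2\max(t,0)$, $L\ge2$ and $b_1=\dots=b_L=0$. Put
$$\zeta(p)=\sqrt{\frac{b_0}{b_0+1-p}},\qquad \mathcal I=\zeta([p_{\min},p_{\max}]),\qquad p_-=-\frac{\lambda_-}{1-\lambda_-}.$$
Let $U$ be the harmonic measure of $\mathcal I$ in the unit disc $\mathbb D$. That is, $U$ is continuous on $\overline{\mathbb D}$, harmonic off $\mathcal I$, equal to $1$ on $\mathcal I$, and equal to $0$ on the circle.

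**Theorem 4 (Fixed ranges).** *Fix $0\le p_{\min}<p_{\max}\le\bar p$. Let $\mu=\mathcal U(p_{\min},p_{\max})$ and $\eta=0$. Then*
$$\vartheta_*=U(\zeta(0))-U(\zeta(p_-))>0,\qquad\text{and}\qquad \mathcal R=O(\gamma^\vartheta)\ \text{ for every }\vartheta<\vartheta_* .$$
*If $p_{\min}=0$, then $\vartheta_*\to1$ as $p_{\max}\to0$.*

Thus a network trained only on inputs with 60% to 90% of their features removed recovers the optimal linear predictor on complete inputs. Moreover, one short range $[0,p_{\max}]$, never retuned, beats the optimally retuned fixed ratio by a power of $\gamma$ on targets with at least two scales.

## 5 Conclusions

A wide network trained at several masking ratios extrapolates in the ratio. With $k$ ratios the optimal scaling exponent is $2k/(2k+1)$, and with an interval it approaches $1$. A linear model cannot make its coefficients depend on the ratio, so its exponent stays at $2/3$.

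**Limitations.** The results concern fully connected networks in the kernel regime, bounded spectra, and one mask per sample. The limit $d\to\infty$ precedes $\gamma\to0$ and, for the linear model, $\eta\downarrow0$. The lower bounds concern reconstruction training. They do not apply to estimators corrected by hand, such as [10, 12]. We do not claim that $\vartheta_*$ is sharp, and we report no experiments.

**Broader impact.** The theory makes a testable prediction: the relative advantage of random ratios in excess risk should grow with the amount of data.

## A Additional theoretical results and proofs

### A.1 Statement and proof of technical lemmas

Write $|\nu|$ for the total mass of $\nu$. Since $\tilde n/d\to|\nu|$ in probability, it suffices to treat deterministic sequences $\tilde n$ with this limit. The retained rows are then i.i.d., and their ratios $p_a$ have law $\nu/|\nu|$. Put $\nu_d=\tilde n\nu/(d|\nu|)$.

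We write $X=O_*(t)$ if $\mathbb E\|X\|^r\le C_rt^r$ for every $r$. Estimates are uniform in ratios and row indices. The kernels $K_j$ are smooth, so their feature maps are smooth as well. On $\mathcal H\otimes\mathbb R^d$, define
$$\xi_a=\frac{\phi(p_a)\otimes\tilde x_a}{\sqrt d},\qquad S_p=q^2\Sigma+pqI,\qquad \mathbf C_p=\phi(p)\phi(p)^\top\otimes S_p,\qquad \mathbf c_p=\phi(p)\otimes q\Sigma\beta .$$
Let $\tilde X$ and $\Xi$ have rows $\tilde x_a$ and $\xi_a$.

**Lemma 1 (Masked samples).** *At ratio $p$, the vector $\tilde x$ is sub-Gaussian, $\mathbb E[\tilde x\tilde x^\top]=S_p$, $\mathbb E[\tilde xy]=q\Sigma\beta$, and*
$$\tilde x^\top A\tilde x=\operatorname{Tr}AS_p+O_*(\sqrt d\,\|A\|).$$
*Moreover, $\|\tilde X\|=O_*(\sqrt d)$ and $\|\Xi\|=O_*(1)$.*

*Proof.* Write $\tilde x=z\odot x$. Conditioning on $z$ gives the first three claims. We use Schur's bound $\|A\odot A'\|\le\|A\|\max_iA'_{ii}$ for PSD $A'$.

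Given $z$, the quadratic form equals $z^\top(A\odot\Sigma)z+O_*(\sqrt d\|A\|)$, and $\|A\odot\Sigma\|\le\|A\|$. Expand around $\mathbb Ez$ and apply the Hanson–Wright and Hoeffding inequalities [23]. The bound on $\tilde X$ is the standard net bound for independent sub-Gaussian rows [23]. Finally, $\Xi\Xi^\top=[K_1(p_a,p_b)]\odot\tilde X\tilde X^\top/d$. ∎

**Lemma 2 (The limiting equations).** *Equation (2) has at most one solution, and any solution satisfies $\tau(p)\le\lambda_+K_1(p,p)$. The positive operator $T$ has norm at most $\max\frac{\tau}{\rho+\tau}<1$ for the norm $\sup|e|/(\rho+\tau)$, taken over either $[0,\bar p]$ or $\operatorname{supp}\nu$. In particular, $e$ is uniquely determined and $e\ge\sigma^2$.*

*Proof.* The bound on $\tau$ follows from $A_\lambda\succeq0$. Suppose that $\tau,\tau'$ are solutions and $t=\max(\rho+\tau)/(\rho+\tau')>1$. Then $\omega\ge\omega'/t$, so $I+A_\lambda\succeq(I+A'_\lambda)/t$ and $\tau\le t\tau'$. As $\rho>0$, this gives $\rho+\tau<t(\rho+\tau')$ everywhere, a contradiction. Exchanging the solutions proves uniqueness.

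Since $(I+A_\lambda)^{-1}A_\lambda(I+A_\lambda)^{-1}\preceq(I+A_\lambda)^{-1}$,
$$\int\Gamma_\lambda(p,\cdot)^2\,\omega s_\lambda\,d\nu\le\Gamma_\lambda(p,p).\tag{5}$$
Hence $T(\rho+\tau)\le\tau$, which gives the remaining claims. ∎

Put $\rho_a=\rho(p_a)$, and define
$$M=\Xi\Xi^\top+\operatorname{diag}(\rho_a),\qquad \alpha^\circ=M^{-1}\mathbf y,\qquad \hat\theta=\Xi^\top\alpha^\circ .$$
Then $\hat\theta$ minimizes $\|\theta\|^2+\sum_a(y_a-\xi_a^\top\theta)^2/\rho_a$. The squared loss of $\theta$ on a fresh sample at ratio $p$ is
$$\mathcal L_p(\theta)=\mathbb Ey^2-2\mathbf c_p^\top\theta/\sqrt d+\theta^\top\mathbf C_p\theta/d .$$

**Lemma 3 (Varying-coefficient model).** *Equation (2) has a solution, $\alpha_a^\circ=O_*(1)$, and $\mathcal L_p(\hat\theta)\to e(p)$ in probability.*

*Proof.* Let $Q=(I+\sum_a\xi_a\xi_a^\top/\rho_a)^{-1}$. Subscripts on $Q$ and $\hat\theta$ indicate deleted rows. Put $\hat\tau_a=\xi_a^\top Q_a\xi_a$ and $r_a=y_a-\xi_a^\top\hat\theta_a$. The Sherman–Morrison formula gives
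$$\frac{Q\xi_a}{\rho_a}=\frac{Q_a\xi_a}{\rho_a+\hat\tau_a},\qquad\alpha_a^\circ=\frac{r_a}{\rho_a+\hat\tau_a},\qquad \hat\theta=\hat\theta_a+\alpha_a^\circ Q_a\xi_a .$$
Comparison with $\theta=0$ shows that $\hat\theta_a=O_*(\sqrt d)$. For a fixed vector $v$, we have $\xi_a^\top v=O_*(\|v\|/\sqrt d)$. It follows that $r_a$, $\alpha^\circ_a$ and $\hat\theta-\hat\theta_a$ are $O_*(1)$.

The gradient of $\mathcal L_p$ at $\hat\theta_a$ is $O_*(d^{-1/2})$ and independent of row $a$. Therefore
$$\mathcal L_p(\hat\theta)-\mathcal L_p(\hat\theta_a)=O_*(1/d).\tag{6}$$
The Efron–Stein inequality gives $\operatorname{Var}\mathcal L_p(\hat\theta)=O(1/d)$. It remains to find the limit of the uniformly bounded functions $e_d(p)=\mathbb E\mathcal L_p(\hat\theta)$.

*Step 1: the resolvent.* Let $\tau_d(p)=\mathbb E\operatorname{Tr}(\mathbf C_pQ)/d$. The difference $Q_a-Q$ has rank at most one and norm at most one. By Efron–Stein and Lemma 1,
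$$\|\hat\tau_a-\tau_d(p_a)\|_{L^2}=O(d^{-1/2}).\tag{7}$$
Set $\omega_d=1/(\rho+\tau_d)$, $\omega_a=\omega_d(p_a)$, $\bar A=\int\omega_d\mathbf C_p\,d\nu_d$ and $\bar Q=(I+\bar A)^{-1}$. Note that $\mathbb E[\omega_a\xi_a\xi_a^\top]=\bar A/\tilde n$. The resolvent identity gives
$$\operatorname{Tr}\mathbf C_p(\bar Q-Q)=\sum_a\frac{\xi_a^\top\bar Q\mathbf C_pQ_a\xi_a}{\rho_a+\hat\tau_a}-\operatorname{Tr}(\bar Q\mathbf C_pQ\bar A).$$
By (7) and the rank-one bound, each summand has mean $\tilde n^{-1}\mathbb E\operatorname{Tr}(\bar Q\mathbf C_pQ\bar A)+O(d^{-1/2})$. Thus
$$\tau_d(p)=\operatorname{Tr}(\mathbf C_p\bar Q)/d+O(d^{-1/2}).$$
In the eigenbasis of $\Sigma$, the trace term is the right side of (2), formed with $\omega_d,\nu_d,H_d$. The functions $\tau_d$ are uniformly bounded and uniformly Lipschitz, because $\mathbf C_p/d$ is so in trace norm. Every subsequential uniform limit therefore solves (2). By Lemma 2, $\tau_d\to\tau$ uniformly.

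*Step 2: an expansion of $\hat\theta$.* Put $\bar{\mathbf c}=\sqrt d\int\omega_d\mathbf c_p\,d\nu_d$ and
$$D_a(\theta)=\omega_a\xi_a(y_a-\xi_a^\top\theta)-(\bar{\mathbf c}-\bar A\theta)/\tilde n,\qquad D_a=D_a(\hat\theta_a).$$
For fixed $\theta$, the vector $D_a(\theta)$ has mean zero over row $a$.

By (7), the difference $\alpha_a^\circ-\omega_ar_a$ is $r_a$ times a bounded factor that tends to zero in probability. It therefore tends to zero in $L^4$. Since $\|\Xi\|=O_*(1)$, we have $\sum_a\omega_ar_a\xi_a=\hat\theta+o_{L^2}(\sqrt d)$. Summing the $D_a$ and using $\hat\theta_a=\hat\theta+O_*(1)$ yields
$$\hat\theta=\bar Q\bar{\mathbf c}+\bar Q\sum_aD_a+o_{L^2}(\sqrt d).$$
With $F=\bar Q\mathbf C_p\bar Q$, this gives
$$e_d(p)=\mathcal L_p(\bar Q\bar{\mathbf c})+\frac1d\sum_{a,b}\mathbb E[D_a^\top FD_b]+o(1).\tag{8}$$

*Step 3: the double sum.* Let $a\ne b$. Integrating over row $a$ or row $b$ shows that
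$$\mathbb E[D_a^\top FD_b]=\mathbb E\big[(D_a-D_a(\hat\theta_{ab}))^\top F(D_b-D_b(\hat\theta_{ab}))\big].$$
The vector $\hat\theta_a-\hat\theta_{ab}$ is $O_*(1)$ and independent of row $a$. Hence
$$D_a-D_a(\hat\theta_{ab})=-(\omega_a\xi_a\xi_a^\top-\bar A/\tilde n)(\hat\theta_a-\hat\theta_{ab})=O_*(d^{-1/2})\,\xi_a+O_*(d^{-1}).$$
Also $\xi_a^\top F\xi_b=O_*(d^{-1/2})$. Each off-diagonal term is thus $O(d^{-3/2})$, and together they contribute $O(d^{-1/2})$ to (8).

For the diagonal terms, Lemma 1 and (6) give
$$\mathbb E[D_a^\top FD_a]=\mathbb E\big[\omega_a^2\,e_d(p_a)\operatorname{Tr}(F\mathbf C_{p_a})/d\big]+O(d^{-1/2}).$$
In the eigenbasis of $\Sigma$, they contribute $(Te_d)(p)+o(1)$. In the same basis, using $s_\lambda f_\lambda=q\lambda$,
$$\mathcal L_p(\bar Q\bar{\mathbf c})\to\sigma^2+\int\big(\lambda-2q\lambda m_\lambda(p)+s_\lambda(p)m_\lambda(p)^2\big)dG=e_*(p)+B(p).$$
So $e_d=e_*+B+Te_d+o(1)$ uniformly, and Lemma 2 gives $e_d\to e$. ∎

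**Lemma 4 (Linearization).** *Let $\tilde x_0$ be a fresh sample at ratio $p\in[0,\bar p]$, and put $\xi_0=\phi(p)\otimes\tilde x_0/\sqrt d$. The variance of $\hat f(\tilde x_0)-\xi_0^\top\hat\theta$ given the training set tends to zero in probability.*

*Proof.* Fix a small $\epsilon>0$. Put $\hat p_a=1-\|\tilde x_a\|^2/d$ and $g_{ab}=\tilde x_a^\top\tilde x_b/d$, allowing the index $0$. By Lemma 1, outside an event of probability smaller than any power of $1/d$,
$$|\hat p_a-p_a|\le d^{-1/2+\epsilon}\quad\text{and}\quad|g_{ab}|\le d^{-1/2+\epsilon}\qquad\text{for all }a\ne b.\tag{9}$$

*Step 1: the Gram matrix.* Split $\mathbf\Theta$ by powers of $g$.

- The power $0$ gives the PSD matrix $E_0=[K_0(\hat p_a,\hat p_b)]$.
- The power $1$ is PSD. By Schur's bound, it equals $\Xi\Xi^\top+o_P(1)$ in operator norm.
- The power $2$ is PSD, and its off-diagonal part $E_2$ has $\|E_2\|_F=O_P(d^{2\epsilon})$.
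- The sum of the higher powers has off-diagonal Frobenius norm $O_P(d^{-1/2+3\epsilon})$.

By continuity of the diagonal terms and admissibility, with probability tending to one,
$$\mathbf\Theta+\eta I=M+E_0+E_2+o_P(1),\qquad \mathbf\Theta+\eta I\succeq E_0+cI.\tag{10}$$

*Step 2: removing $E_0$ and $E_2$.* Let $P$ project onto the top $J=\lceil d^{2/3}\rceil$ eigenvectors of $E_0$. Round the $\hat p_a$ to $J$ equally spaced values. This changes their $K_0$-feature vectors by $O(1/J)$ and produces a family of rank at most $J$. Hence
$$\|E_0(I-P)\|=O_P(\tilde n/J^2)=o_P(1).$$

Multiply the pairs $(\tilde x_a,y_a)$ by independent random signs. This preserves their law, fixes $E_0$ and $E_2$, and multiplies $\alpha^\circ_a$ by the sign of row $a$. Let $F$ be any matrix determined by $E_0$ and $E_2$. Averaging over the signs and applying Markov's inequality gives
$$\|F\alpha^\circ\|=O_P(\|\alpha^\circ\|_\infty\|F\|_F).$$
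By Lemma 3, $\|\alpha^\circ\|_\infty=O_P(d^\epsilon)$.

Take $v=(I-P)\alpha^\circ$. Then $P\alpha^\circ$, $E_2v$ and $E_0v$ all have norm $o_P(\sqrt d)$. By (10), so does $(\mathbf\Theta+\eta I)v-\mathbf y$, and therefore $(\alpha-v)^\top(\mathbf\Theta+\eta I)(\alpha-v)=o_P(d)$. Using (10) again,
$$\|\alpha-\alpha^\circ\|=o_P(\sqrt d),\qquad\|\alpha\|_\infty=o_P(\sqrt d),\qquad\alpha^\top E_0\alpha=o_P(d).\tag{11}$$

*Step 3: the prediction.* On the event (9),
$$\hat f(\tilde x_0)=\sum_a\alpha_a\Big[K_0(\hat p_0,\hat p_a)+K_1(\hat p_0,\hat p_a)g_{0a}+K_2(p,\hat p_a)g_{0a}^2\Big]+O(\|\alpha\|_1d^{-3/2+3\epsilon}).$$
The remainder tends to zero because $\|\alpha\|_1=O_P(d)$. We estimate the three sums in $L^2$ over $\tilde x_0$.

The first sum differs from a constant by at most $C|\hat p_0-p|(\alpha^\top E_0\alpha)^{1/2}$. This is $o_P(1)$ by (11) and $\hat p_0-p=O_*(d^{-1/2})$.

The second equals $(\phi(\hat p_0)\otimes\tilde x_0)^\top\theta'/\sqrt d$, where $\theta'=\sum_a\alpha_a\phi(\hat p_a)\otimes\tilde x_a/\sqrt d$. By (11) and Schur's bound, $\|\theta'-\hat\theta\|=o_P(\sqrt d)$. Viewed as a map $\mathbb R^d\to\mathcal H$, any $\theta$ satisfies $\mathbb E\|\theta\tilde x_0\|^2\le\lambda_+\|\theta\|^2$. Thus the second sum is $\xi_0^\top\hat\theta+o_P(1)$.

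The third is a quadratic form in $\tilde x_0$. Its matrix has norm at most $C\|\alpha\|_\infty\|\tilde X\|^2/d^2=o_P(d^{-1/2})$. By Lemma 1, it is a constant plus $o_P(1)$.

Finally, $\hat f(u)^2\le(\alpha^\top\mathbf\Theta\alpha)\Theta(u,u)=O_P(d)(1+\|u\|^2/d)$. The approximating terms also have polynomially bounded moments, so the complement of (9) is negligible. ∎

For the upper bounds, define
$$\Lambda(p)=\sup\Big\{h(p)^2:\ h\in\mathcal H,\ \|h\|^2+\int h^2d\nu\le1\Big\}.$$

**Lemma 5 (Comparison).** *Fix an admissible pair. For any functions $h_\lambda\in\mathcal H$, $\lambda\in[\lambda_-,\lambda_+]$, put*
$$\mathcal D=\sup_\lambda\Big\{\|h_\lambda\|^2+\int(h_\lambda-f_\lambda)^2d\nu\Big\},\qquad \mathcal A(p)=\Lambda(p)\mathcal D+\sup_\lambda(h_\lambda(p)-f_\lambda(p))^2 .$$
*Then, with $C$ independent of $\mu$ and $\gamma$,*
$$\mathcal E(p)\le C\mathcal A(p)+C\Lambda(p)\Big(1+\sup_{\operatorname{supp}\nu}\mathcal A\Big).$$

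*Proof.* Both $s_\lambda$ and, by Lemma 2, $\omega$ lie between positive constants. Hence $\Gamma_\lambda(p,p)\le C\Lambda(p)$. The objective in (3) is a nonnegative quadratic, so
$$(h_\lambda-m_\lambda)^\top(I+A_\lambda)(h_\lambda-m_\lambda)\le C\mathcal D.$$
This gives $B\le C\mathcal A$. Lemma 2 then gives $\sup_{\operatorname{supp}\nu}e\le C(1+\sup_{\operatorname{supp}\nu}\mathcal A)$. By (5), $(Te)(p)\le C\Lambda(p)\sup_{\operatorname{supp}\nu}e$. ∎

### A.2 Proof of Proposition 1

Let $\mathcal K$ be the class of kernels $\sum_jK_j(p,p')g^j$ with PSD coefficients and finite diagonal. These series converge absolutely by Cauchy–Schwarz. The class is closed under products, under multiplication by $c(p)c(p')$, and under sums that converge on the diagonal.

As in [24], Mehler's formula writes each Gaussian expectation in the recursion as $\sum_ic_i(p)c_i(p')(\Omega^{(\ell-1)})^i$. All kernels in the recursion therefore belong to $\mathcal K$.

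If $g^2<qq'$, the covariance of $(Y,Y')$ is nonsingular in the first layer. It remains nonsingular in later layers, because $\psi(Y)$ and $\psi(Y')$ are linearly independent when $\psi$ is nonconstant. Differentiating the Gaussian density proves smoothness. Continuity and growth on the diagonal follow from the one-dimensional Gaussian integrals and the Lipschitz bound.

Put $\Pi(p,p')=\prod_{\ell=2}^L\dot\Omega^{(\ell)}(p,p',0)$, a smooth PSD kernel. We claim that $\Pi(p,p)>0$. At $(p,p,0)$, write $(Y,Y')=(W+Z,W+Z')$ with independent Gaussians. For a nonzero function $F$ of polynomial growth,
$$\mathbb E[F(Y)F(Y')]=\mathbb E_W\big[(\mathbb E_ZF(W+Z))^2\big]>0\qquad\text{if }\operatorname{Var}W>0,$$
since Gaussian convolution is injective. Starting from $b_0>0$, induction with $F=\psi$ gives $\operatorname{Var}W>0$ in every layer. Taking $F=\psi'$ proves the claim.

Now let $\chi(q,t)=\mathbb E\,\psi'(t+\sqrt qZ)$ with $Z\sim N(0,1)$, and let $W\sim N(0,b_0)$. Mehler's formula gives
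$$\dot\Omega^{(1)}(p,p',g)=\sum_j\frac{g^j}{j!}\,\mathbb E[\partial_t^j\chi(q,W)\,\partial_t^j\chi(q',W)].$$
The recursion shows that $\Theta-g\,\dot\Omega^{(1)}\Pi\in\mathcal K$. Hence
$$K_1\succeq\Pi\cdot\mathbb E[\chi(q,W)\chi(q',W)],\qquad K_3(p,p)\ge\tfrac12\Pi(p,p)\,\mathbb E[(\partial_t^2\chi(q,W))^2].$$

The function $\chi(q,\cdot)$ satisfies no nontrivial homogeneous linear differential equation with constant coefficients. Otherwise, being bounded, it would be a finite sum of sinusoids and constants. By injectivity of Gaussian convolution, so would $\psi'$. In particular $K_3(p,p)>0$, which proves admissibility.

Since $\partial_q^j\chi=2^{-j}\partial_t^{2j}\chi$, the functions $\partial^j_q\chi(1,W)$, $j\ge0$, are linearly independent in $L^2$. The space of the kernel $\mathbb E[\chi(q,W)\chi(q',W)]$ therefore realizes every finite list of derivatives at $p=0$. Multiplication by $\Pi(0,\cdot)$ preserves this property, because $\Pi(0,0)>0$. The products lie in $\mathcal H$, by the product and inclusion theorems for reproducing kernels [25]. ∎

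### A.3 Proof of Theorem 1

Lemmas 2 and 3 give existence and uniqueness. By Lemma 4, the validation loss is $\mathcal L_p(\hat\theta)+o_P(1)$. Since $y-x^\top\beta$ is uncorrelated with $x$, the test risk is $\mathcal L_0(\hat\theta)-\sigma^2+o_P(1)$. Lemma 3 gives both limits. ∎

### A.4 Proof of the lower bounds in Theorem 2

Let $\mathcal W=\operatorname{span}\{\phi(p):p\in\operatorname{supp}\nu\}$, and suppose that $r=\dim\mathcal W\le k$. This holds if there are at most $k$ ratios. For the linear model it holds with $k=1$ under every $\mu$. Write $V=(Te)(0)$, so that $\mathcal R=B(0)+V$. Let $\omega_-$ and $\omega_+$ be the extremes of $\omega$ on $\operatorname{supp}\nu$.

*Step 1: the learned filter is rational.* We have $A_\lambda=\lambda A+A'$, where
$$A=\int\omega q^2\phi\phi^\top d\nu,\qquad A'=\int\omega pq\,\phi\phi^\top d\nu .$$
Both $A$ and $I+A'$ are positive definite on $\mathcal W$. Choose a basis $h_1,\dots,h_r$ of $\mathcal W$ with $h_i^\top Ah_j=\delta_{ij}$ and $h_i^\top(I+A')h_j=t_j\delta_{ij}$, where $t_j>0$. For $p\in\operatorname{supp}\nu$,
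$$\Gamma_\lambda(0,p)=\sum_j\frac{h_j(0)h_j(p)}{\lambda+t_j},\qquad m(\lambda):=m_\lambda(0)=\sum_j\frac{\lambda\,h_j(0)g_j}{\lambda+t_j},\qquad g_j=\int\omega qh_j\,d\nu .$$
We use this formula for all $\lambda\ge0$, including values outside the spectrum.

The function $N(\lambda)=(1-m(\lambda))\prod_j(\lambda+t_j)$ is a polynomial of degree at most $k$. Since $G$ has at least $k+1$ support points, equivalence of norms gives $\int N^2dG\ge c\sup_{[0,1]}N^2$. Consequently, for every $\ell\in[0,1]$,
$$B(0)\ge\frac{\lambda_-\int N^2dG}{\prod_j(\lambda_++t_j)^2}\ge c\,(1-m(\ell))^2\prod_j\Big(\frac{\ell+t_j}{\lambda_++t_j}\Big)^2 .\tag{12}$$

*Step 2: the variance controls the filter near zero.* Use $e\ge\sigma^2$, $s_\lambda\ge q^2\lambda$ and the $A$-orthonormality of the basis in (4). This gives
$$V\ge\sigma^2\omega_-\int\sum_j\frac{\lambda^2h_j(0)^2}{(\lambda+t_j)^2}\,dH\ge\sigma^2\lambda_-^2\omega_-\sum_j\frac{h_j(0)^2}{(1+t_j)^2}.\tag{13}$$
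Cauchy–Schwarz gives two bounds on $g_j$:
$$g_j^2\le\int\omega\,d\nu\le\frac{\omega_+}\gamma,\qquad g_j^2\le\Big(\int\omega pq\,h_j^2\,d\nu\Big)\Big(\int\frac{\omega q}p\,d\nu\Big)\le\frac{t_j\omega_+}\gamma .\tag{14}$$
The last inequality uses $d\nu=p\,d\mu/\gamma$, which expresses that small ratios supply few targets.

For $\ell\in[0,1]$ and $t>0$, treating $t\le1$ and $t>1$ separately shows that
$$\frac{\ell(1+t)\min(1,\sqrt t)}{\ell+t}\le2\sqrt\ell .$$
Combining this with (13) and (14) yields
$$m(\ell)^2\le C_1\frac{\ell V}\gamma,\qquad C_1=\frac{4k}{\sigma^2\lambda_-^2}\cdot\frac{\omega_+}{\omega_-}.\tag{15}$$

*Step 3: parts (a) and (b).* The ratio $\omega_+/\omega_-$ is bounded independently of $\mu,\eta,\gamma$. For a wide network, Proposition 1 and Lemma 2 give $\eta+c\le\rho+\tau\le\eta+C$. For the linear model, $\rho=\eta$ and $\Gamma_\lambda$ does not depend on the ratios, so the bound follows from (2) and $(1-\bar p)\lambda_-\le s_\lambda\le\lambda_+$.

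Choose $\ell=\min\{1,\gamma/(4C_1V)\}$, with $\ell=1$ if $V=0$. Then $|m(\ell)|\le1/2$. Since $(\ell+t)/(\lambda_++t)\ge\ell/\lambda_+$, inequality (12) gives
$$B(0)\ge c\min\{1,\gamma/V\}^{2k}.$$
Either $V\ge\gamma^{2k/(2k+1)}$, or this bound gives $B(0)\ge c\gamma^{2k/(2k+1)}$. This proves the lower bound in (a). Taking $k=1$ proves the one in (b).

*Step 4: part (c).* The constants in (12) and (13) do not involve the kernel. We have $t_j\ge\int\omega pq\,h_j^2d\nu\ge p_1$ and $m(0)=0$. Taking $\ell=0$ in (12) gives $B(0)\ge cp_1^{2k}$.

If $\mu=\delta_p$, then $r\le1$ and $\int\omega\,d\nu=\omega(p)p/\gamma$. By (13) and the first inequality in (14), $m(\lambda)^2\le CVp/\gamma$ for all $\lambda\le\lambda_+$. So either $V\ge c\gamma/p$, or $|m|\le1/2$ on the spectrum and $B(0)\ge c$. Together with $B(0)\ge cp^2$, this proves (c). ∎

### A.5 Proof of the upper bounds in Theorems 2 and 3, and of Corollary 1

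Fix a law $\mu_1$ on $[0,1]$ with at least $k$ support points in $(0,1]$. Let $\mu$ be its image under $u\mapsto wu$. Suppose that $\mathcal H$ realizes all values of $h(0),\dots,h^{(k-1)}(0)$. We claim that
$$\sup_{0\le p\le w}\mathcal E(p)\le C\gamma/w\qquad\text{whenever }\gamma\le w\le\min\{\bar p,\gamma^{1/(2k+1)}\}.\tag{16}$$

Choose $h_\lambda\in\mathcal H$ whose derivatives of order less than $k$ agree with those of $f_\lambda$ at $0$. They can be chosen with $\|h_\lambda\|\le C$. Taylor's theorem gives $|h_\lambda-f_\lambda|\le Cw^k$ on $[0,w]$. Since $|\nu|\le w/\gamma$, we get $\mathcal D\le C(1+w^{2k+1}/\gamma)\le C$.

Next, let $\|h\|^2+\int h^2d\nu\le1$, and let $N$ be the Taylor polynomial of $h$ at $0$ of degree $k-1$. Then $|h-N|\le Cw^k$ on $[0,w]$. Equivalence of norms on polynomials gives
$$\sup_{[0,w]}N^2\le C\int N(wu)^2\,u\,d\mu_1(u)=\frac{C\gamma}w\int N^2d\nu\le C\Big(\frac\gamma w+w^{2k}\Big).$$
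As $w^{2k}\le\gamma/w$, both $\Lambda$ and $\mathcal A$ are at most $C\gamma/w$ on $[0,w]$. Lemma 5 proves (16).

We apply (16) three times, using Proposition 1 for wide networks.

- For Theorem 2(a), take $\mu_1$ uniform on $\{1/k,2/k,\dots,1\}$ and $w=\gamma^{1/(2k+1)}$.
- For Theorem 2(b), take $k=1$, $\mu_1=\delta_1$, $\eta=1$ and $w=\gamma^{1/3}$.
- For Theorem 3, take $\mu_1=\mathcal U(a,1)$, $w=\gamma^\varepsilon$, and any $k$ with $1/(2k+1)\le\varepsilon$.

For Corollary 1, let $\mu=\delta_p$ and $a_\lambda=|\nu|\,\omega(p)s_\lambda(p)K_1(p,p)$. Equations (3) and (4) give
$$\frac{m_\lambda(p)}{f_\lambda(p)}=\frac{a_\lambda}{1+a_\lambda},\qquad (Te)(p)=\frac{\gamma\,e(p)}p\int\Big(\frac{a_\lambda}{1+a_\lambda}\Big)^2dH .$$
The numbers $a_\lambda$ differ by a factor of at most $\lambda_+/\lambda_-$. If all are at most $1$, then $B(p)\ge c$. Otherwise $(Te)(p)\ge c\gamma/p$. ∎

### A.6 Proof of Theorem 4

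*Step 1: the space $\mathcal H$.* Let $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$, and let $\kappa_1$ be its primitive with $\kappa_1(0)=1/\pi$. These are the dual activations of $\psi'$ and $\psi$ [24]. Both have nonnegative Taylor coefficients and equal $1$ at $t=1$. By homogeneity,
$$\Phi(p,p',g)=\sqrt{(q+b_0)(q'+b_0)}\;\kappa\Big(\frac{g+b_0}{\sqrt{(q+b_0)(q'+b_0)}}\Big),$$
where $\kappa$ has nonnegative coefficients with sum $L+1$.

As $L\ge2$, the series $\kappa$ dominates $2^{2-L}t\,\kappa_0(t)\kappa_0(\kappa_1(t))$ coefficient by coefficient. It therefore dominates $c\,t(1+t)\kappa_0(t)$. The odd coefficients of $\kappa_0$ have order $j^{-3/2}$. Hence
$$K_1(p,p')=\kappa'(\zeta(p)\zeta(p'))=\sum_ja_j\zeta(p)^j\zeta(p')^j,\qquad c(j+1)^{-1/2}\le a_j\le C(j+1).$$
So $\mathcal H$ consists of the real power series $h=\sum_jh_j\zeta^j$ with $\|h\|^2=\sum_jh_j^2/a_j<\infty$. On each compact subset of $\mathbb D$ we have $|h|\le C\|h\|$. In the other direction,
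$$\|h\|^2\le C\sum_j(j+1)h_j^2\le C\Big(\sup_{\mathbb D}|h|^2+\int_{\mathbb D}|h'|^2\Big).\tag{17}$$

*Step 2: the poles of $f_\lambda$.* In the variable $\zeta$,
$$f_\lambda=\frac{\lambda\zeta^2}{\zeta^2+b_0(\lambda-1)(1-\zeta^2)} .$$
Put $\zeta_-=\zeta(p_-)$ and $\zeta_0=\zeta(0)$, so that $0<\zeta_-<\zeta_0\le\min\mathcal I$. For $\lambda\in[\lambda_-,\lambda_+]$, every zero of the denominator in $\mathbb D$ lies in $[-\zeta_-,\zeta_-]\cup i\mathbb R$.

The function $U$ is superharmonic, is harmonic off $\mathcal I$, and vanishes on the circle. By the Riesz decomposition [26], it is the integral of
$$\mathfrak g(\zeta,t)=\log\Big|\frac{1-t\zeta}{\zeta-t}\Big|$$
against a nonzero positive measure in $t$ on $\mathcal I$. For $t\in\mathcal I$, the function $\mathfrak g(\cdot,t)$ is strictly increasing on $(-1,t)$. On the imaginary axis it is largest at $0$. Therefore $U\le U(\zeta_-)<U(\zeta_0)$ at all the zeros, and $\vartheta_*>0$.

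Fix $u\in(U(\zeta_-),U(\zeta_0))$. By compactness, the $f_\lambda$ are analytic and uniformly bounded on $\{U\ge u\}$.

*Step 3: Chebyshev truncation.* For $R>1$, let $E_R$ be the open ellipse with foci $\pm1$ whose semiaxes sum to $R$. The hyperbolic length of $[-1,1]$ in $E_R$ varies continuously from $\infty$ to $0$. For some $R$, there is therefore a conformal map $\Psi:\mathbb D\to E_R$, real and increasing on $(-1,1)$, with $\Psi(\mathcal I)=[-1,1]$. Uniqueness for the Dirichlet problem gives
$$\big|\Psi+\sqrt{\Psi^2-1}\big|=R^{1-U},$$
where we take the branch of modulus at least one.

We use two classical facts [27]. A function analytic and bounded by $1$ in $E_\varrho$ has $j$-th Chebyshev coefficient at most $2\varrho^{-j}$ in modulus. A polynomial of degree $j$ bounded by $1$ on $[-1,1]$ is bounded by $\varrho^j$ on $\overline{E_\varrho}$.

Let $J=\lceil\log(1/\gamma)/(2\log R)\rceil$, so that $R^J\asymp\gamma^{-1/2}$. Write $F^{[J]}$ for the Chebyshev truncation of $F$ at degree $J$ in the variable $\Psi$. Suppose that $F$ is analytic and bounded by a constant on $\{U\ge v\}$, where $v\in(0,1)$. Summing geometric series gives
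$$\sup_{\mathbb D}|F^{[J]}|^2\le C\gamma^{-v},\qquad|F(\zeta)-F^{[J]}(\zeta)|^2\le C\gamma^{U(\zeta)-v}\quad\text{if }U(\zeta)>v.\tag{18}$$
The second constant is uniform when $U(\zeta)-v$ is bounded away from zero.

*Step 4: bounding $\mathcal D$ and $\Lambda$.* Take $h_\lambda=f_\lambda^{[J]}$. Unless it is constant, it takes each value at most $J$ times. The area formula gives $\int_{\mathbb D}|h_\lambda'|^2\le\pi J\sup_{\mathbb D}|h_\lambda|^2$. From (17), (18) with $v=u$, and $|\nu|\le1/\gamma$, we obtain
$$\mathcal D\le CJ\gamma^{-u}.$$

Fix $0<\delta<(U(\zeta_0)-u)/2$, and let $\|h\|^2+\int h^2d\nu\le1$. Then $h$ is bounded on $\{U\ge\delta\}$, and (18) gives
$$\gamma\int(h^{[J]})^2d\nu\le C\gamma^{1-\delta}.$$
In the variable $t=\Psi(\zeta(p))\in[-1,1]$, the measure $\gamma\nu$ has density at least $c(1+t)$. By Markov's derivative inequality, a polynomial of degree $J$ has at least half its maximum modulus on a subinterval of length $1/(2J^2)$. That subinterval has mass at least $cJ^{-4}$. Hence $\sup_{\mathcal I}|h^{[J]}|^2\le CJ^4\gamma^{1-\delta}$. The polynomial growth bound and (18) now give
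$$\Lambda(p)\le CJ^4\gamma^{U(\zeta(p))-\delta}\qquad\text{for }p\in\{0\}\cup[p_{\min},p_{\max}].$$

*Step 5: conclusion.* Since $J=O(\log(1/\gamma))$, these bounds and (18) give $\mathcal A(p)\le C\gamma^{U(\zeta(p))-u-2\delta}$ for the same $p$. In particular, $\mathcal A$ is bounded on $\operatorname{supp}\nu$. Lemma 5 yields
$$\mathcal R\le C\gamma^{U(\zeta_0)-u-2\delta}.$$
Taking $u$ close to $U(\zeta_-)$ and $\delta$ small proves the rate.

If $p_{\min}=0$, then $U(\zeta_0)=1$. The maximum principle gives
$$U(\zeta_-)\le\frac{\mathfrak g(\zeta_-,\zeta_0)}{\min_{\mathcal I}\mathfrak g(\cdot,\zeta_0)}.$$
The denominator tends to infinity as $p_{\max}\to0$, so $\vartheta_*\to1$. ∎
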